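# The Limits of Translations for Modal Logic with Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which multi-agent modal logics with fixed-point operators can be translated into which others. Each agent has a combination of the frame conditions $D,T,B,4,5$. The translations are *schematic*: they replace each modality by a fixed formula, use a fixed finite set of fresh variables, and may add the instances of a fixed scheme for the subformulas of the input. We prove that, under such translations, the logics form a chain of exactly four degrees, represented by the $\mu$-calculus over equivalence relations, over preorders, over all frames, and over symmetric frames. The separations use no complexity-theoretic assumption. One of these logics has a schematic translation into the $\mu$-calculus exactly when it has the finite model property, and we determine which ones do. They include multi-agent $\mathbf{K45}$ and $\mathbf{KD45}$ with recursion, which had been claimed to lack that property.

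## 1 Introduction

We study the multi-agent modal logics with recursion of Aceto, Achilleos, Anastasiadi, Francalanza and Ingólfsdóttir [1]. These logics have the syntax of the $\mu$-calculus [9], and each agent's accessibility relation is constrained by a combination of seriality, reflexivity, symmetry, transitivity and euclidicity.

The main tool of [1] is a collection of simple translations between these logics. Some replace each modality by a fixed formula. Others assert an instance of a fixed scheme for each subformula of the input. Without recursion, instances of the usual axioms are used for all five conditions. With recursion, [1] gives no translation for euclidean frames, and proves its translation for symmetric frames only for formulas without least fixed points. The authors note that they could neither prove nor refute their remaining attempts.

We ask for the whole translatability relation: *for which pairs of logics does a translation of this kind exist?* We call such translations *schematic*. Complexity classes do not answer the question. For instance, the $\mu$-calculus over symmetric frames is in EXP by Vardi's theorem on converse modalities [17], so some polynomial-time reduction takes it to the ordinary $\mu$-calculus. We show that no schematic one does.

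Several earlier results bear on the question. The journal version [2] of [1] translates every logic of the family into the $\mu$-calculus by describing tableaux. That translation is exponential and is not schematic. The same paper shows that $\mathbf{K4}$, $\mathbf{D4}$ and $\mathbf{S4}$ with recursion are PSPACE-complete. D'Agostino and Lenzi show that $\mathbf{S5}$ with recursion is NP-complete, and that the finite model property fails for two $\mathbf{S5}$ agents [5] and over symmetric frames [6]. Remark 3 of [1] states that it fails whenever two agents have condition $B$ or $5$, and the case of one such agent is left open there.

Our main result (Theorem 3) is that the logics form a chain of four degrees,
$$\mathbf{S5}^\mu\;<\;\mathbf{S4}^\mu\;<\;\mathbf K^\mu\;<\;\mathbf B^\mu ,$$
and that the degree of a logic can be read off its frame conditions. The first three degrees consist exactly of the logics with the finite model property (Theorem 4). They contain the logics with any number of $\mathbf{KD45}$ agents, even alongside one $\mathbf{S5}$ agent. This corrects the remark above and settles the open case.

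The proof rests on two ideas. For euclidean agents, we translate diamonds and boxes by formulas that are *not dual*, and use the finiteness of a model to find the clusters that condition $5$ requires. For the separations, we show that an outer least fixed point can *hide* the subformulas of a formula from every scheme.

The remaining ingredients have precedents. Axiom instances over subformulas are studied in [11, 15], frame closures described by regular programs in [7], and simulations of several modalities by one in [12]. Passing to final clusters recalls Matsumoto's reduction of $\mathbf{S5}$ to $\mathbf{S4}$ [13], and fast convergence of fixed points in clusters underlies results in [3, 5]. Example 2 of [1] already defeats one particular translation by keeping a conjunction out of the set of subformulas.

Section 2 fixes the definitions and states the results. Section 3 constructs the translations, and Section 4 proves that there are no others. Section 5 lists open questions.

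## 2 Definitions and Background

### 2.1 The Logics

Formulas are given by the grammar
$$\varphi::=p\mid\neg p\mid\mathtt{tt}\mid\mathtt{ff}\mid X\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\langle\alpha\rangle\varphi\mid[\alpha]\varphi\mid\mu X.\varphi\mid\nu X.\varphi ,$$
where $\alpha$ ranges over a finite nonempty set of agents and $p$ over a countably infinite set of propositional variables. Formulas are closed unless we display a free variable, and negation of closed formulas is defined by duality. Each recursion variable has a unique binding formula.

The set of subformulas of $\varphi$ is $\mathsf{sub}(\varphi)$, and $|\varphi|$ is its cardinality. The *closure* $cl(\psi)$ of a subformula $\psi$ is obtained by repeatedly replacing its free variables by their binding formulas. We put $\mathit{Inv}(\varphi)=\nu X.(\varphi\wedge\bigwedge_\alpha[\alpha]X)$.

Formulas have their usual semantics $[\![\varphi]\!]$ in Kripke models $(W,(R_\alpha)_\alpha,V)$. We write $R(x)$ for the set of $R$-successors of $x$. The conditions $D,T,B,4,5$ say that a relation is serial, reflexive, symmetric, transitive and euclidean, respectively.

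A *logic* assigns a set of these conditions to each agent. All our logics have recursion, so from now on we omit the superscript $\mu$. Thus $\mathbf K_k$ is the $\mu$-calculus with $k$ agents. A logic has the *finite model property* if each of its satisfiable formulas is satisfied in one of its finite models.

The conditions define fifteen classes of single-agent frames, which we group into five kinds. Here $\mathbf{D45}$ is the logic also known as $\mathbf{KD45}$.

| Kind | Logics |
|---|---|
| basic | $\mathbf K,\ \mathbf D,\ \mathbf T$ |
| introspective | $\mathbf{K4},\ \mathbf{D4},\ \mathbf{S4}$ |
| doxastic | $\mathbf{K5},\ \mathbf{D5},\ \mathbf{K45},\ \mathbf{D45}$ |
| partitional | $\mathbf{B4}\ (=\mathbf{B5}),\ \mathbf{S5}$ |
| Brouwerian | $\mathbf B,\ \mathbf{DB},\ \mathbf{TB}$ |

**Definition 1.** The *level* of a logic is

- $1$, if it has a single agent, which is doxastic or partitional;
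- $2$, if it has a single agent, which is introspective;
- $4$, if it has a Brouwerian agent or at least two partitional agents;
- $3$, in all other cases.

As an auxiliary logic, we use the two-way $\mu$-calculus $\mathbf C_k$. It has $k$ pairs of agents $a,\bar a$, and its models are those in which $R_{\bar a}$ is the converse of $R_a$.

### 2.2 Known Results

Formulas are invariant under bisimulation, and hence under generated submodels. We also use the *evaluation game* [4, 8], whose positions are pairs $(x,\psi)$ of a state and a subformula. The verifier moves at disjunctions and diamonds, and the refuter at conjunctions and boxes. Only modal moves change the state, and infinite plays are decided by a parity condition. The verifier wins from $(x,\psi)$ exactly when $x$ satisfies $cl(\psi)$. Parity games are positionally determined.

**Theorem 1** ([10])**.** $\mathbf K_k$ *has the finite model property.*

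The following facts are standard; see, for instance, [14].

**Lemma 2.** *Let $R$ be a binary relation, with transitive closure $R^+$.*

1. *$R$ is transitive and euclidean if and only if $xRy$ implies $R(y)=R(x)$.*
2. *If $R$ is euclidean, then $R(y)=R^+(x)$ for all $y\in R^+(x)$.*

### 2.3 Schematic Translations

A *substitution* $\tau$ assigns to each modality $M$ of a source language, that is, to each $\langle\alpha\rangle$ and each $[\alpha]$, a formula $\tau_M(Z)$ of a target language. The formula $\varphi^\tau$ is defined by $(M\psi)^\tau=\tau_M(\psi^\tau)$, renaming bound variables as needed, and by commuting with all other constructs. We do not require $\tau_{\langle\alpha\rangle}$ and $\tau_{[\alpha]}$ to be dual.

A *scheme* is a target formula $\chi(y_0,\dots,y_r)$ with distinguished propositional variables $y_i$, which may occur with either polarity. The finitely many other propositional variables of $\tau$ and $\chi$ are *parameters*. They are reserved, and do not occur in input formulas.

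**Definition 2.** A *schematic translation* from $\mathbf L_1$ to $\mathbf L_2$ is a map
$$f(\varphi)=\bigwedge_{\psi_1,\dots,\psi_r\in\mathsf{sub}(\varphi)}\chi\big(\varphi^\tau,\ cl(\psi_1)^\tau,\dots,cl(\psi_r)^\tau\big),$$
for a fixed substitution $\tau$ and a fixed scheme $\chi$, such that $\varphi$ is $\mathbf L_1$-satisfiable if and only if $f(\varphi)$ is $\mathbf L_2$-satisfiable. It is *pure* if $r=0$ and $y_0$ occurs only positively. We write $\mathbf L_1\sqsubseteq\mathbf L_2$ if there is a pure translation from $\mathbf L_1$ to $\mathbf L_2$.

Pure translations satisfy $|f(\varphi)|=O(|\varphi|)$. They also compose, so $\sqsubseteq$ is transitive.

**Example 1.** Translations 2, 3, 4 and 6 of [1] have the pure form. Since $\mathit{Inv}$ distributes over conjunctions, Translation 5 of [1], for symmetric frames, has the form of Definition 2 with $r=1$, up to equivalence. So does the variant of Translation 1 of [1] that asserts the axiom instances under $\mathit{Inv}$.

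**Theorem 3.** *For logics $\mathbf L_1,\mathbf L_2$ with conditions among $D,T,B,4,5$, the following are equivalent:*

1. *the level of $\mathbf L_1$ is at most the level of $\mathbf L_2$;*
2. *there is a pure translation from $\mathbf L_1$ to $\mathbf L_2$;*
3. *there is a schematic translation from $\mathbf L_1$ to $\mathbf L_2$.*

**Theorem 4.** *For a logic $\mathbf L$ with conditions among $D,T,B,4,5$, the following are equivalent:*

1. *$\mathbf L$ has no Brouwerian agent and at most one partitional agent;*
2. *$\mathbf L$ has the finite model property;*
3. *$\mathbf L$ has a schematic translation into the $\mu$-calculus.*

## 3 Constructing Translations

### 3.1 Interpretations by Programs

Most of our translations replace agents by regular programs,
$$\pi::=\alpha\mid\xi?\mid\pi;\pi\mid\pi\cup\pi\mid\pi^*,$$
where $\xi$ is a closed formula over the parameters. We put $\pi^+=\pi;\pi^*$. Programs denote relations as in dynamic logic, and $\langle\pi\rangle$ and $[\pi]$ are definable in the usual way. If $\pi$ has no stars and only literals as tests, their definitions need no recursion.

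Consider a start program $\pi_0$ and a program $\pi_\alpha$ for each agent of $\mathbf L_1$, all in the language of $\mathbf L_2$. Unless we specify otherwise, $\pi_0=\mathtt{tt}?$ and $\pi_\alpha=\alpha$. For a model $\mathcal N$, let $\mathcal N^\pi$ be the model with relations $\pi_\alpha$ that is generated by the range of $\pi_0$. The programs *interpret* $\mathbf L_1$ in $\mathbf L_2$ if:

- **(I1)** $\mathcal N^\pi$ satisfies the conditions of $\mathbf L_1$ for every $\mathbf L_2$-model $\mathcal N$;
- **(I2)** every pointed $\mathbf L_1$-model is bisimilar, ignoring parameters, to some $(\mathcal N^\pi,y)$, where $\mathcal N$ is an $\mathbf L_2$-model and $y$ is in the range of $\pi_0$.

**Lemma 5.** *If $\mathbf L_1$ can be interpreted in $\mathbf L_2$, then $\mathbf L_1\sqsubseteq\mathbf L_2$. If moreover $\mathbf L_2$ has the finite model property, then so does $\mathbf L_1$.*

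*Proof.* Let $\tau$ replace $\langle\alpha\rangle$ by $\langle\pi_\alpha\rangle$ and $[\alpha]$ by $[\pi_\alpha]$, and put $f(\varphi)=\langle\pi_0\rangle\varphi^\tau$. Then $f(\varphi)$ is satisfied in $\mathcal N$ exactly when $\varphi$ holds in $\mathcal N^\pi$ at some state in the range of $\pi_0$. Both claims now follow from (I1) and (I2). ∎

### 3.2 Translating Towards $\mathbf K_k$

We first reduce the fifteen single-agent logics to four.

**Translation 1.** Let $\mathbf L_1$ and $\mathbf L_2$ differ only at agent $\alpha$, as in one row of the following table. Here $q$ and $u$ are parameters.

| | $\mathbf L_1(\alpha)$ | $\mathbf L_2(\alpha)$, respectively | Program |
|---|---|---|---|
| (a) | $\mathbf D,\mathbf{DB},\mathbf{D4},\mathbf{D5},\mathbf{D45}$ | $\mathbf K,\mathbf B,\mathbf{K4},\mathbf{K5},\mathbf{K45}$ | $\pi_0=\mathit{Inv}(\langle\alpha\rangle\mathtt{tt})?$ |
| (b) | $\mathbf T,\mathbf{TB},\mathbf{S4}$ | $\mathbf K,\mathbf B,\mathbf{K4}$ | $\pi_\alpha=\alpha\cup\mathtt{tt}?$ |
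| (c) | $\mathbf{K4}$ | $\mathbf K$ | $\pi_\alpha=\alpha^+$ |
| (d) | $\mathbf{B4}$ | $\mathbf{S5}$ | $\pi_\alpha=q?;\alpha;q?$ |
| (e) | $\mathbf{K5}$ | $\mathbf{K45}$ | $\pi_\alpha=(q?;\alpha;q?)\cup(\alpha;q?;u?)$ |

**Lemma 6.** *Each row interprets $\mathbf L_1$ in $\mathbf L_2$.*

*Proof.* Rows (a)–(c) follow [1]. In (a), $\mathcal N^\pi$ is a generated submodel in which $R_\alpha$ is serial. In (b) and (c), it is a reflexive or transitive closure. This gives (I1), and for (I2) the given model serves as $\mathcal N$.

In (d), a restriction of an equivalence relation is symmetric and transitive. For (I2), let $q$ hold at the states that have an $\alpha$-successor, and add $\alpha$-loops at the others.

In (e), suppose that $x\,\pi_\alpha\,y$ and $x\,\pi_\alpha\,z$. Then $y$ and $z$ satisfy $q$, and $yR_\alpha z$ because $R_\alpha$ is euclidean. Hence $y\,\pi_\alpha\,z$, which proves (I1).

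For (I2) in (e), take an $\mathbf L_1$-model with states $W$, and write $R=R_\alpha$ and $C_e=R^+(e)$. The states of $\mathcal N$ are those of $W$, together with new states $(e,x)$ for $e\in W$ and $x\in C_e$. Put $h(e)=e$ and $h(e,x)=x$. Pull back the valuation and the relations of all other agents along $h$. As $h$ is surjective, this preserves each of the five conditions.

Give $e$ and every $(e,x)$ the set of $\alpha$-successors $\{e\}\times C_e$. This is a $\mathbf{K45}$ relation by Lemma 2. Let $q$ hold at all pairs, and $u$ at the pairs $(e,x)$ with $eRx$. Then
$$\pi_\alpha(e)=\{e\}\times R(e),\qquad \pi_\alpha(e,x)=\{e\}\times C_e=\{e\}\times R(x).$$
So the graph of $h$ is a bisimulation between $\mathcal N^\pi$ and the given model. ∎

After these steps, every agent has logic $\mathbf K$, $\mathbf{K45}$, $\mathbf{S5}$ or $\mathbf B$. The $\mathbf{S5}$ agents are the formerly partitional ones, and the $\mathbf B$ agents the formerly Brouwerian ones. Next we turn a single $\mathbf{S5}$ agent into a $\mathbf{K45}$ agent.

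**Translation 2.** Let $\mathbf L_1(\sigma)=\mathbf{S5}$ and $\mathbf L_2(\sigma)=\mathbf{K45}$, and let all other agents have logic $\mathbf K$ in both. Put $\pi_0=\pi_\sigma=\sigma$, and $\pi_\alpha=\alpha;\sigma;q?$ for $\alpha\neq\sigma$.

**Lemma 7.** *These programs interpret $\mathbf L_1$ in $\mathbf L_2$.*

*Proof.* Every state of $\mathcal N^\pi$ has a $\sigma$-predecessor in $\mathcal N$, so it is $\sigma$-reflexive. A reflexive euclidean relation is an equivalence, which proves (I1).

For (I2), let the states of $\mathcal N$ be the pairs $(e,x)$ with $eR_\sigma x$ in the given model. The pair $(e,x)$ has the valuation of $x$, and satisfies $q$ if $e=x$. Two pairs are $\sigma$-related if their first components agree. For $\alpha\ne\sigma$, the $\alpha$-successors of $(e,x)$ are the pairs $(y,y)$ with $xR_\alpha y$. Then $\pi_\alpha$ coincides with $\alpha$, and the second projection is a bisimulation. ∎

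The central translation removes the conditions of a $\mathbf{K45}$ agent.

**Translation 3.** Let $\mathbf L_1(\alpha)=\mathbf{K45}$ and $\mathbf L_2(\alpha)=\mathbf K$, and let the logics agree on all other agents. Put $f(\varphi)=\varphi^\tau$, where
$$\tau_{\langle\alpha\rangle}(Z)=[\alpha^*]\langle\alpha^+\rangle Z,\qquad\tau_{[\alpha]}(Z)=[\alpha^+]Z,$$
and $\tau$ leaves the other modalities unchanged.

**Lemma 8.** *If $\mathbf L_2$ has the finite model property, then $f$ is a pure translation from $\mathbf L_1$ to $\mathbf L_2$, and $\mathbf L_1$ has the finite model property.*

*Proof.* Write $R=R_\alpha$. In an $\mathbf L_1$-model we have $R^+=R$, and $R(z)=R(x)$ for all $z\in R^*(x)$. So $\varphi^\tau$ is equivalent to $\varphi$ there. Every $\mathbf L_1$-model is an $\mathbf L_2$-model, which gives one direction.

Conversely, let $\varphi^\tau$ be satisfied in a finite $\mathbf L_2$-model $\mathcal N$. Call $z$ *final* if $yR^*z$ for all $y\in R^*(z)$. By finiteness, we can choose a final state $z_x\in R^*(x)$ for each $x$, with $z_x=x$ whenever $x$ is final. Obtain $\mathcal M$ from $\mathcal N$ by replacing $R$ with the relation
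$$R'(x)=R^+(z_x).$$
If $y\in R'(x)$, then $y$ is final, and $y$ and $z_x$ are reachable from each other. Hence $R'(y)=R^+(y)=R^+(z_x)=R'(x)$. By Lemma 2, $\mathcal M$ is an $\mathbf L_1$-model.

Let $Z$ be any set of states. If $x$ satisfies $[\alpha^+]Z$ in $\mathcal N$, then $R'(x)\subseteq R^+(x)\subseteq Z$. If $x$ satisfies $[\alpha^*]\langle\alpha^+\rangle Z$ in $\mathcal N$, then $z_x$ satisfies $\langle\alpha^+\rangle Z$, so $R'(x)$ meets $Z$. Thus each translated modality in $\mathcal N$ is pointwise below the original modality in $\mathcal M$.

All connectives are monotone, and both fixed-point operators preserve the pointwise order of monotone maps. By induction on subformulas, under all environments, we obtain $[\![\varphi^\tau]\!]_{\mathcal N}\subseteq[\![\varphi]\!]_{\mathcal M}$. So $\varphi$ has a finite $\mathbf L_1$-model. ∎

**Remark 1.** No interpretation by programs can replace Translation 3, even for one agent. Models of $\mathbf K_k$ can be unfolded into trees, where programs only move downwards. A euclidean relation defined in this way gives each state at most one successor, so it cannot satisfy $\langle\alpha\rangle p\wedge\langle\alpha\rangle\neg p$.

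**Proposition 9.** *If $\mathbf L$ has $k$ agents and level at most $3$, then $\mathbf L\sqsubseteq\mathbf K_k$ and $\mathbf L$ has the finite model property.*

*Proof.* By Lemmas 5 and 6, we may assume that every agent has logic $\mathbf K$ or $\mathbf{K45}$, except for at most one $\mathbf{S5}$ agent. We build $\mathbf L$ from $\mathbf K_k$, which has the finite model property by Theorem 1.

If $\mathbf L$ has an $\mathbf{S5}$ agent, first change that agent from $\mathbf K$ to $\mathbf{K45}$ by Lemma 8, and then to $\mathbf{S5}$ by Lemmas 7 and 5. Next, introduce the $\mathbf{K45}$ agents one at a time by Lemma 8. Each new logic has the finite model property and a pure translation to the previous one. ∎

With converse modalities, no condition is an obstacle.

**Lemma 10.** *Every logic $\mathbf L$ with $k$ agents satisfies $\mathbf L\sqsubseteq\mathbf C_k$.*

*Proof.* By Lemma 6, we may assume that each agent $a$ has logic $\mathbf K$, $\mathbf B$, $\mathbf{S5}$ or $\mathbf{K45}$. Let $\pi_a$ be, respectively,
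$$a,\qquad a\cup\bar a,\qquad(a\cup\bar a)^*,\qquad(a\cup\bar a)^*;a .$$
Each program always denotes a relation with the required conditions. It denotes $R_a$ itself if $R_a$ already has them. In the last case this follows from Lemma 2, which says that a $\mathbf{K45}$ relation is one whose successor sets are constant on each connected component. ∎

### 3.3 Embedding $\mathbf K_k$ and $\mathbf C_k$

**Translation 4.** Let $\mathbf L$ have level at least $3$. Take a parameter $o$, and parameters $s_a,t_a$ for each agent $a$ of $\mathbf K_k$. Put $\pi_0=o?$.

1. If $\mathbf L$ has a Brouwerian agent, or has only one agent, let $\alpha$ be such an agent. Put $\pi_a=o?;\alpha;s_a?;\alpha;t_a?;\alpha;o?$.
2. Otherwise choose two agents $\alpha\neq\beta$, both partitional if $\mathbf L$ has level $4$. Put $\pi_a=o?;\alpha;s_a?;\beta;o?$.

In both cases, $\pi_{\bar a}$ consists of the same steps as $\pi_a$ in reverse order.

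**Lemma 11.** *The programs $\pi_0,\pi_a$ interpret $\mathbf K_k$ in $\mathbf L$. If $\mathbf L$ has level $4$, then $\pi_{\bar a}$ denotes the converse of $\pi_a$ in every $\mathbf L$-model, and the programs interpret $\mathbf C_k$ in $\mathbf L$.*

*Proof.* Condition (I1) is vacuous for $\mathbf K_k$. At level $4$, the chosen agents have symmetric relations, so reversing the steps gives the converse.

For (I2), start from a $\mathbf K_k$-model, let $o$ mark its states, and add new states as follows.

In case 1, replace each edge $e=(x,a,y)$ by a path $x,e^-,e^+,y$, where $s_a$ marks $e^-$ and $t_a$ marks $e^+$. Let $R_\alpha$ be the reflexive and symmetric closure of these paths. This is a frame for every basic or Brouwerian logic.

In case 2, add one state for each $a$-edge, marked by $s_a$. An $\alpha$-class consists of an old state and the edges that leave it. A $\beta$-class consists of an old state and the edges that enter it. Equivalence relations satisfy all five conditions.

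Give all remaining agents the identity relation. In both cases, $\pi_a$ denotes exactly the original relation $R_a$. ∎

### 3.4 The Single-Agent Levels

**Lemma 12.** *Every logic $\mathbf L$ of level $1$ satisfies $\mathbf L\sqsubseteq\mathbf{K45}\sqsubseteq\mathbf L$. Every logic $\mathbf L$ of level $2$ satisfies $\mathbf L\sqsubseteq\mathbf{K4}\sqsubseteq\mathbf L$. Moreover, $\mathbf{K45}\sqsubseteq\mathbf{K4}$.*

*Proof.* The translations into $\mathbf{K45}$ and $\mathbf{K4}$ are given by Lemmas 6 and 7.

To interpret $\mathbf{K45}$ in a logic of level $1$, put $\pi_\alpha=\alpha^+;q?$. Condition (I1) follows from Lemma 2. For (I2), replace a $\mathbf{K45}$ relation $R$ by the least equivalence that contains it, and let $q$ mark the range of $R$. Since $R(x)$ is constant on each class, $\pi_\alpha$ denotes $R$.

To interpret $\mathbf{K4}$ in a logic of level $2$, put $\pi_0=q?$ and $\pi_\alpha=\alpha;\neg q?;\alpha;q?$. This relation is transitive on transitive frames. For (I2), given a transitive $(W,R)$, take the states $W\times\{0,1\}$, with $q$ marking $W\times\{0\}$. Relate $(x,i)$ to $(y,j)$ if $xRy$, or if $x=y$ and $i\le j$. This is a preorder, and $\pi_\alpha$ denotes a copy of $R$ on $W\times\{0\}$.

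Finally, let $f$ be Translation 3 for one agent. If $\varphi$ has a $\mathbf{K45}$-model, then $f(\varphi)$ holds in that same transitive model. If $f(\varphi)$ has a transitive model, then $\varphi$ is $\mathbf{K45}$-satisfiable by Lemma 8 and Theorem 1. ∎

**Corollary 13.** *If the level of $\mathbf L_1$ is at most that of $\mathbf L_2$, then $\mathbf L_1\sqsubseteq\mathbf L_2$.*

*Proof.* If $\mathbf L_2$ has level $4$, use Lemmas 10 and 11. If it has level $3$, use Proposition 9 and Lemma 11. Otherwise use Lemma 12. ∎

## 4 Separating the Levels

Throughout this section, $f$ is a schematic translation from $\mathbf L_1$ to $\mathbf L_2$, with substitution $\tau$.

### 4.1 Hiding Subformulas

Fix an $\mathbf L_2$-model $\mathcal N$. The *value* of a subformula $\psi$ of a source formula is the set $[\![cl(\psi)^\tau]\!]_{\mathcal N}$. It is computed by the usual semantics, with each modality $M$ read as the monotone operator $\tau_M$, and each recursion variable given the value of its binding formula. A scheme sees only values.

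**Lemma 14.** *Suppose that $\varphi$ and $\varphi'$ have the same value in $\mathcal N$, and that every value of a subformula of $\varphi'$ is the value of a subformula of $\varphi$. If $f(\varphi)$ is satisfied in $\mathcal N$, then $\varphi'$ is $\mathbf L_1$-satisfiable.*

*Proof.* Each conjunct of $f(\varphi')$ has the same truth set as some conjunct of $f(\varphi)$. So $f(\varphi')$ is satisfied in $\mathcal N$. ∎

In a finite model, a least fixed point equals one of its finite approximants. Replacing it by that approximant introduces new subformulas with new values, which a scheme could detect. We prevent this by starting the approximation from a variable that is bound by an outer least fixed point. Once that fixed point is reached, all the approximants have the same value.

**Lemma 15 (Hiding).** *Let $A(Y)$ and $G(Z)$ be source formulas without fixed-point operators, and let*
$$\theta=\nu Y.\big(A(Y)\wedge\mu Z.(Y\wedge G(Z))\big).$$
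*Suppose that $f(\theta)$ is satisfied in a finite $\mathbf L_2$-model $\mathcal N$ with states $W$, and that one of the following holds:*

- *(a) $k\ge|W|$;*
- *(b) $\mathcal N$ has a single relation, which is transitive or euclidean, and $k$ exceeds the number $m$ of subformulas of $G(Z)^\tau$ that begin with a modality.*

*Then $\nu Y.(A(Y)\wedge G^k(\mathtt{ff}))$ is $\mathbf L_1$-satisfiable, where $G^k$ is the $k$-fold iterate of $G$.*

*Proof.* Put $F(Z)=\theta\wedge G(Z)$ and
$$\theta_k=\mu X.\,\nu Y'.\big(A(Y')\wedge F^k(X)\big).$$
We also write $A,G,F$ for the monotone maps on subsets of $W$ that their $\tau$-images define. Let $S$ be the value of $\theta$, and $P$ the value of $\theta_k$.

*The set $S$.* We have $S=A(S)\cap S'$, where $S'$ is the least fixed point of $F\colon Z\mapsto S\cap G(Z)$. Then $S\subseteq S'\subseteq S$. So $S$ is the least fixed point of $F$, and $S\subseteq A(S)$. In $\theta$, both $Y$ and $Z$ have value $S$.

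The set $P$ is the greatest fixed point of $Y'\mapsto A(Y')\cap F^k(P)$. As $F^k(P)\subseteq S$, we have $P\subseteq S$. As $S\subseteq A(S)$, we also have
$$F^k(P)=S\quad\Longrightarrow\quad P=S.\tag{1}$$

*In case (a), $P=S$.* The iteration of $F$ from $\emptyset$ reaches $S$ within $|W|$ steps. Hence $F^k(P)=S$, and (1) applies.

*In case (b), $P=S$.* Suppose not. Among the strongly connected components that meet $S\setminus P$, choose a component $C$ from which no other one is reachable. Truth is invariant under generated submodels, so we may assume for this step that $C$ generates $\mathcal N$. Then $U=W\setminus C$ is closed under successors, and $P\cap U=S\cap U$. All states of $C$ have the same successors, by transitivity or by Lemma 2.

Put $Z_0=S\cap U$ and $Z_{j+1}=F(Z_j)$. The set $F(Z)\cap U$ depends only on $Z\cap U$, so $Z_j\cap U=S\cap U$ for all $j$. Thus the $Z_j$ increase. Their limit is a fixed point of $F$ contained in $S$, so it is $S$. We show that $Z_{m+1}=S$.

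Consider the evaluation game for $G(Z)^\tau$, with $Z$ read as the set $Z_j$. If a subformula $\xi$ begins with a modality, the winner of $(x,\xi)$ is the same for all $x\in C$. Let $v_j$ be the set of those $\xi$ that the verifier wins in $C$. Since $Z$ occurs only positively, $v_j\subseteq v_{j+1}$. Hence $v_j=v_{j+1}$ for some $j\le m$.

A play that starts at $x\in C$ stays at $x$ until it reaches such a subformula $\xi$, where we may stop it and declare the winner of $(x,\xi)$. Therefore, for fixed $x\in C$, whether $x\in F(Z_j)$ depends only on $v_j$ and on whether $x\in Z_j$.

Take $j\le m$ with $v_j=v_{j+1}$. A state $x\in C$ outside $Z_{j+1}=F(Z_j)$ is also outside $Z_j$. Both data are then the same at stages $j$ and $j+1$, so $x$ is outside $F(Z_{j+1})=Z_{j+2}$. Thus $Z_{j+1}=Z_{j+2}$, and $Z_{m+1}=S$.

Since $Z_0\subseteq P$ and $k\ge m+1$, we obtain $F^k(P)=S$. By (1), $P=S$, contradicting the choice of $C$.

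*The subformulas of $\theta_k$.* In both cases $X$ has value $S$. So do $F^j(X)$ for every $j$, the variable $Y'$, its binding formula, and $A(Y')\wedge F^k(X)$. The subformulas of $A(Y')$ and of each $G(F^j(X))$ that come from $A$ and $G$ therefore have the same values as their counterparts in $\theta$. The remaining subformulas of $\theta_k$ are subformulas of $\theta$. By Lemma 14, $\theta_k$ is satisfied in some $\mathbf L_1$-model $\mathcal M$.

Finally, $F^k(\mathtt{ff})$ implies $G^k(\mathtt{ff})$. If $\nu Y.(A(Y)\wedge G^k(\mathtt{ff}))$ were false everywhere in $\mathcal M$, then $\emptyset$ would be a fixed point of the operator that defines $\theta_k$. So $\theta_k$ would be false everywhere in $\mathcal M$, which it is not. ∎

### 4.2 The Three Separations

For a logic of level at least $3$, let ${\downarrow}$ and ${\uparrow}$ be the programs $\pi_a$ and $\pi_{\bar a}$ of Translation 4 for a single agent $a$. Their modalities are defined without fixed points, and their variables are now ordinary source variables. By the proof of Lemma 11, ${\downarrow}$ can denote any given relation.

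The first separation uses a variant of the familiar infinity axiom for converse modalities [16, 17].

**Proposition 16.** *A logic of level $4$ has no schematic translation into any logic with the finite model property. In particular, it does not have that property itself.*

*Proof.* Suppose that $f$ is such a translation. Put $A(Y)=\langle{\downarrow}\rangle Y$ and $G(Z)=[{\uparrow}]Z$. The formula $\theta$ of Lemma 15 holds at $0$ when ${\downarrow}$ is the successor relation on $\mathbb N$ and ${\uparrow}$ is its converse. So $f(\theta)$ is satisfiable, and hence has a finite model.

By Lemma 15(a), for some $k$ the formula $\nu Y.(\langle{\downarrow}\rangle Y\wedge[{\uparrow}]^k\mathtt{ff})$ is $\mathbf L_1$-satisfiable. It yields an infinite ${\downarrow}$-path $x_0,x_1,\dots$ on which $[{\uparrow}]^k\mathtt{ff}$ holds everywhere. But ${\uparrow}$ is the converse of ${\downarrow}$, so $x_k,\dots,x_0$ is an ${\uparrow}$-path of length $k$. This is a contradiction.

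For the last claim, take $f$ to be the identity. ∎

**Proposition 17.** *A logic of level at least $3$ has no schematic translation into a logic of level at most $2$.*

*Proof.* Suppose that $f$ is such a translation. Put $G(Z)=p\vee[{\downarrow}]Z$, and let $k$ exceed the number of subformulas of $G(Z)^\tau$. Put
$$A(Y)=\langle{\downarrow}\rangle Y\wedge\Big(\neg p\vee\bigwedge_{i=1}^k[{\downarrow}]^i\neg p\Big).$$
The formula $\theta$ holds on a ${\downarrow}$-cycle of $k+1$ states, exactly one of which satisfies $p$. By Proposition 9, $f(\theta)$ has a finite $\mathbf L_2$-model. Its relation is transitive or euclidean.

By Lemma 15(b), some $\mathbf L_1$-model has an infinite ${\downarrow}$-path on which both $G^k(\mathtt{ff})$ and the second conjunct of $A$ hold everywhere. The former says that $p$ holds somewhere in every $k$ consecutive states of the path. The latter says that each state with $p$ is followed by $k$ states without $p$. This is a contradiction. ∎

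The last separation uses the size of models (compare [5]).

**Lemma 18.** *If $\xi$ is satisfiable in a logic of level $1$, then it has a model for that logic with at most $2|\xi|+2$ states.*

*Proof.* Take a model generated by a state $x$ that satisfies $\xi$. By Lemma 2, its states are $x$ and those of $C=R^+(x)$, and every state of $C$ has successor set $C$.

For each subformula $\langle\alpha\rangle\psi$, route all game positions $(y,\langle\alpha\rangle\psi)$ with $y\in C$ through one common position, at which the verifier picks the successor. This does not change the winners. A positional winning strategy then uses at most two witnesses for each such subformula, one for $x$ and one for $C$.

Keep $x$, these witnesses, and one successor of $x$ if there is any. The induced submodel satisfies the same frame conditions, and the strategy still wins in it. ∎

**Proposition 19.** *A logic of level $2$ has no schematic translation into a logic of level $1$.*

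*Proof.* Suppose that $f$ is such a translation. Write $\boxdot\psi$ for $\psi\wedge[\alpha]\psi$, and put
$$t_n=d_0\wedge\boxdot\bigwedge_{i=1}^n\Big(\neg d_{i-1}\vee\big(\langle\alpha\rangle(d_i\wedge\boxdot p_i)\wedge\langle\alpha\rangle(d_i\wedge\boxdot\neg p_i)\big)\Big).$$
This formula holds at the root of the reflexive and transitive binary tree of depth $n$, where $d_i$ marks depth $i$ and $p_i$ records the $i$-th step. In any transitive model, a state that satisfies $t_n$ has successors with all $2^n$ valuations of $p_1,\dots,p_n$.

Let $\varphi=t_n\wedge\boxdot\mathtt{tt}$. It has length $O(n)$ and bounded modal depth, so $|f(\varphi)|$ is polynomial in $n$. For large $n$, Lemma 18 gives a model $\mathcal N$ of $f(\varphi)$ with fewer than $2^n$ states. Some valuation $v$ of $p_1,\dots,p_n$ does not occur in $\mathcal N$. Let $\ell_i$ be the literal over $p_i$ that is false under $v$, and put
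$$c=\mu X.\big((\cdots(X\vee\ell_1)\vee\cdots)\vee\ell_n\big),\qquad\varphi'=t_n\wedge\boxdot c .$$
The formula $c$ is equivalent to $\ell_1\vee\dots\vee\ell_n$. Hence $\varphi'$ has no transitive model.

In $\mathcal N$, however, $c$ has the same value as $\mathtt{tt}$. So do $X$ and all the partial disjunctions, since each has $X$ as a disjunct. The literals $\ell_i$ are subformulas of $t_n$. Lemma 14 now shows that $\varphi'$ is $\mathbf L_1$-satisfiable, a contradiction. ∎

### 4.3 The Classification

*Proof of Theorem 3.* Corollary 13 shows that 1 implies 2, and 2 trivially implies 3. Suppose that the level of $\mathbf L_1$ exceeds that of $\mathbf L_2$. If $\mathbf L_1$ has level $4$, Propositions 9 and 16 exclude a schematic translation. If it has level $3$ or $2$, Proposition 17 or 19 does. ∎

*Proof of Theorem 4.* Statement 1 says that $\mathbf L$ has level at most $3$. In that case, Proposition 9 gives 2 and 3. Otherwise, Proposition 16 and Theorem 1 refute both. ∎

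**Corollary 20.** *The translation for symmetric frames in [1] is not correct for all formulas with least fixed points. No choice of a different substitution, scheme or finite set of parameters repairs it.*

**Remark 2.** Lemma 14 remains true if the scheme is instantiated with all Boolean combinations of the formulas $cl(\psi)^\tau$. Propositions 16 and 17 do not use the size of $f(\varphi)$, so they also hold for these larger translations.

## 5 Conclusions

We have determined the schematic translatability relation among the modal logics with recursion over the conditions $D,T,B,4,5$. It has four degrees. Whenever a schematic translation exists, there is a pure one of linear size, so instances for subformulas add no power within this family. The obstacle to translating into the $\mu$-calculus is one Brouwerian agent or two partitional agents. Condition $5$ by itself is no obstacle, for any number of agents.

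**Open Questions and Future Work.** Translation 3 is the only one of our translations whose clauses for diamonds and boxes are not dual. Remark 1 rules out programs in its place, but we do not know whether $\mathbf{KD45}$ with two agents has a schematic translation into the $\mu$-calculus with dual clauses.

One can also restrict a logic of level $4$ to its finite frames. The resulting logic has the finite model property by definition, so the argument of Proposition 16 does not apply. We do not know whether it has a schematic translation into the $\mu$-calculus.
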